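# Sharp error bounds for randomized Tucker decomposition via power scheme and approximate matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Wei and Yan proposed randomized versions of the truncated higher-order singular value decomposition (T-HOSVD) and its sequential variant (ST-HOSVD), each with and without fiber sampling. Their error bounds grow with the mode sizes, and for three of the four algorithms they cover only the power parameter $q=1$. We prove bounds for all four algorithms and every $q\ge1$ that involve neither mode sizes nor singular value gaps. Without sampling, for order $N$, rank $\mu$ and oversampling $K$, all at least 3, we determine the worst-case ratio of the expected squared error to the optimal one up to absolute constants. It is $N((\mu+K)/K)^{1/(2q)}$ for the T-HOSVD version and $N((\mu+K)/(K+N))^{1/(2q)}$ for the ST-HOSVD version. Sampling $T$ fibers per mode by squared length adds at most $\sqrt{N\mu/T}\,\|\mathcal A\|_F$ to our root mean square bound common to both versions. This term is attained up to a constant by the T-HOSVD version.

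## 1 Introduction

Tucker decomposition compresses a multiway array $\mathcal A\in\mathbb R^{I_1\times\dots\times I_N}$ by projecting each of its modes onto a small subspace. For large arrays these subspaces are usually computed from random sketches. This paper studies how much accuracy the sketches cost.

We write vectors, matrices and tensors as $\mathbf x$, $\mathbf A$ and $\mathcal A$, and use $\dagger$ for the pseudoinverse. The singular values of $\mathbf B$ are $\sigma_1(\mathbf B)\ge\sigma_2(\mathbf B)\ge\cdots$, and $\Delta_{k+1}(\mathbf B)^2=\sum_{i>k}\sigma_i(\mathbf B)^2$. A matrix $\mathbf Q$ is orthonormal if $\mathbf Q^\top\mathbf Q=\mathbf I$. The symbol $\asymp$ means equality up to absolute constant factors.

**Problem 1.** Given $\mathcal A$ and positive integers $\mu_n<I_n$, find orthonormal matrices $\mathbf Q_n\in\mathbb R^{I_n\times\mu_n}$ such that
$$\widehat{\mathcal A}=\mathcal A\times_1(\mathbf Q_1\mathbf Q_1^\top)\cdots\times_N(\mathbf Q_N\mathbf Q_N^\top)$$
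is close to $\mathcal A$. The least possible value of $\|\mathcal A-\widehat{\mathcal A}\|_F$ is denoted by $\mathrm{opt}$.

T-HOSVD [2] and ST-HOSVD [3] have squared error at most $N\,\mathrm{opt}^2$. Fahrbach and Ghadiri [4] showed that the factor $N$ is tight for both, and also for higher-order orthogonal iteration. Minster, Saibaba and Kilmer [5] analyzed both methods with the randomized SVD [6] in each mode, and obtained the factor $N+\sum_n\mu_n/(K-1)$. Later variants use shifted iterations [7], or uniform fiber sampling under coherence assumptions [8]. For matrices, gap-free bounds with a number of iterations logarithmic in the dimension are given in [9], power iterations with a sketched matrix are studied in [10, 11], and the sharp bound without power iterations is in [12].

Che, Wei and Yan [1] take $\mathbf Q_n$ directly from the leading left singular vectors of $(\mathbf C\mathbf C^\top)^q\mathbf G$. Here $\mathbf G$ is Gaussian, and $\mathbf C$ is an unfolding or a rescaled sample of $T_n$ of its columns. Their main bound [1, Theorem 6] has coefficients of order $\sqrt{I_n(\mu_n+K)}$. Their bounds for the sampled and sequential algorithms [1, Corollaries 3, 5 and 7] have further factors $I_n$ and $\operatorname{rank}(\mathbf A_{(n)})$, and the case $q>1$ is left open.

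We prove that, for $K\ge3$ and every $q\ge1$, all four algorithms satisfy
$$\big(\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\big)^{1/2}\le\Bigg(\sum_{n=1}^N\Big(\frac{16(\mu_n+K)}{K-2}\Big)^{1/(2q)}\Delta_{\mu_n+1}(\mathbf A_{(n)})^2\Bigg)^{1/2}+\eta. \tag{1}$$
Here $\eta=0$ without sampling, and $\eta\le(\sum_n\mu_n/T_n)^{1/2}\|\mathcal A\|_F$ for sampling by squared length. Let $\kappa_{\rm T}$ and $\kappa_{\rm ST}$ be the suprema of $\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2/\mathrm{opt}^2$ over tensors of order $N$ with $\mathrm{opt}>0$, for the two algorithms without sampling and with all $\mu_n=\mu$. For $N,\mu,K\ge3$ we prove
$$\kappa_{\rm T}\asymp N\Big(\frac{\mu+K}{K}\Big)^{1/(2q)},\qquad \kappa_{\rm ST}\asymp N\Big(\frac{\mu+K}{K+N}\Big)^{1/(2q)}. \tag{2}$$

These results differ from earlier ones in four ways.

(a) The coefficient in (1) is free of dimensions and gaps, and tends to $1$ as $q$ grows. This settles the case $q>1$. Already for $q=1$, the factor of order $\mu/K$ in [5] becomes one of order $\sqrt{\mu/K}$ when $K\le\mu$.

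(b) The analyses in [3, 5] give the same bound with and without sequential truncation, whereas (2) separates the two. For $q=1$ we get $\kappa_{\rm ST}=O(\sqrt{N(\mu+K)})$. For fixed $\mu,K$ and large $N$, this lies below the tight factor $N$ of the deterministic methods.

(c) For the exact SVD of $T$ columns of $\mathbf B$ sampled by squared length, the classical bound on the expected squared rank-$k$ error is $\Delta_{k+1}(\mathbf B)^2+\sqrt{4k/T}\|\mathbf B\|_F^2$ [13]. It requires $T$ of order $k/\varepsilon^4$ to guarantee the error $\Delta_{k+1}(\mathbf B)+\varepsilon\|\mathbf B\|_F$. Our analysis requires $k/\varepsilon^2$. Ridge leverage score sampling [14] gives relative error, but needs these scores and a logarithmic factor.

(d) As a by-product, the factor for the randomized ST-HOSVD of [5] improves to $N+\max_n\mu_n/(K-1)$.

Section 2 recalls facts on Tucker decomposition, and Sections 3 and 4 describe the algorithms. Section 5 proves the upper bounds, Section 6 gives matching examples, and Section 7 concludes.

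## 2 Preliminaries

The unfolding $\mathbf A_{(n)}$ has the mode-$n$ fibers of $\mathcal A$ as its columns. The product $\mathcal A\times_n\mathbf M$ has mode-$n$ unfolding $\mathbf M\mathbf A_{(n)}$. For orthonormal $\mathbf Q_1,\dots,\mathbf Q_N$, put
$$\mathbf D_n=\mathbf I-\mathbf Q_n\mathbf Q_n^\top,\qquad\mathcal A_n=\mathcal A\times_1\mathbf Q_1^\top\cdots\times_{n-1}\mathbf Q_{n-1}^\top.$$
The Pythagorean theorem gives [3]
$$\|\mathcal A-\widehat{\mathcal A}\|_F^2=\sum_{n=1}^N\|\mathcal A_n\times_n\mathbf D_n\|_F^2\le\sum_{n=1}^N\|\mathbf D_n\mathbf A_{(n)}\|_F^2. \tag{3}$$
The matrix $(\mathcal A_n)_{(n)}$ is $\mathbf A_{(n)}$ times an orthonormal matrix. Together with the Eckart–Young theorem, this gives
$$\Delta_{\mu_n+1}\big((\mathcal A_n)_{(n)}\big)\le\Delta_{\mu_n+1}(\mathbf A_{(n)})\le\mathrm{opt}. \tag{4}$$

## 3 Randomized T-HOSVD with power scheme

### 3.1 The algorithm

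The *basic step* takes a matrix $\mathbf B\in\mathbb R^{I\times J}$ and a rank $k$.

1. Set $\mathbf C=\mathbf B$.
2. Draw a standard Gaussian $\mathbf G\in\mathbb R^{I\times(k+K)}$ and form $(\mathbf C\mathbf C^\top)^q\mathbf G$.
3. Return the matrix $\mathbf Q$ of its $k$ leading left singular vectors.

If the sketch has rank below $k$, its singular vectors are completed by any fixed rule. Different calls use fresh randomness.

**Algorithm T** ([1, Algorithm 1]). For $n=1,\dots,N$, obtain $\mathbf Q_n$ by applying the basic step to $\mathbf A_{(n)}$ with $k=\mu_n$.

### 3.2 Acceleration by approximate matrix multiplication

Let $\mathbf b_j$ be the columns of $\mathbf B$, and let $p_j$ be probabilities with $p_j>0$ whenever $\mathbf b_j\ne0$. The *sampled step* replaces line 1 by drawing $T$ independent columns for $\mathbf C$, each equal to $\mathbf b_j/\sqrt{Tp_j}$ with probability $p_j$. With this step, Algorithm T becomes [1, Algorithm 3]. Define
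$$\nu=\max_{j:\,\mathbf b_j\neq0}\frac{\|\mathbf b_j\|_2^2}{p_j},\qquad\eta_0^2=\frac{k\nu}{T},\qquad\eta^2=\sum_{n=1}^N\frac{\mu_n\,\mathbb E\nu_n}{T_n},$$
where $\nu_n,T_n$ are the values in mode $n$, and $\nu=0$ if $\mathbf B=0$. Without sampling we set $\eta_0=\eta=0$.

For the nearly optimal probabilities $p_j\ge\beta\|\mathbf b_j\|_2^2/\|\mathbf B\|_F^2$, we have $\nu\le\|\mathbf B\|_F^2/\beta$. For uniform probabilities, $\nu=J\max_j\|\mathbf b_j\|_2^2$.

## 4 Randomized ST-HOSVD with power scheme

**Algorithm ST** ([1, Algorithm 4]). For $n=1,\dots,N$, obtain $\mathbf Q_n$ by applying the basic step to $(\mathcal A_n)_{(n)}$ with $k=\mu_n$, and then form $\mathcal A_{n+1}=\mathcal A_n\times_n\mathbf Q_n^\top$.

With the sampled step this is [1, Algorithm 5]. The probabilities in mode $n$ may depend on the earlier steps.

Write $\mathcal A=\mathcal L+\mathcal E$, where $\mathcal L$ is a best approximation. We will show that a step can have a large expected error only if it also removes part of $\mathcal E$. Each part of $\mathcal E$ can be removed only once, and this causes the difference in (2).

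## 5 Theoretical analysis

Throughout, $\theta=1/(2q)$.

### 5.1 Some necessary lemmas

**Lemma 1** ([6]). *If $\mathbf G\in\mathbb R^{k\times(k+K)}$ is standard Gaussian and $K\ge2$, then $\mathbb E\|\mathbf G^\dagger\|_F^2=k/(K-1)$ and $\mathbb E\|\mathbf G^\dagger\|_2^2\le e^2(k+K)/(K^2-1)$.*

For $k\ge2$, the second statement follows by integrating the tail bound $\mathbb P\{\|\mathbf G^\dagger\|_2\ge te\sqrt{k+K}/(K+1)\}\le t^{-(K+1)}$ of [6, Proposition A.3]. For $k=1$ it follows from the first statement.

The next lemma is a standard form of weak majorization.

**Lemma 2.** *Let $\omega_j,x_j\ge0$ and $z_1\ge z_2\ge\dots\ge0$ be finite sequences. Suppose that $\sum_j\omega_j\min\{x_j,u\}\le hu+\sum_{i>h}z_i$ for all $u>0$ and all integers $h\ge0$. Then $\sum_j\omega_jx_j^\theta\le\sum_iz_i^\theta$.*

*Proof.* For $h=\#\{i:z_i>u\}$, the right side of the hypothesis is $\sum_i\min\{z_i,u\}$. Now use
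$$x^\alpha=\alpha(1-\alpha)\int_0^\infty\min\{x,u\}\,u^{\alpha-2}\,du\qquad(0<\alpha<1) \tag{5}$$
with $\alpha=\theta$. ∎

Lemmas 3–6 concern the following *Gaussian model*. Let $m>k\ge1$ and $\ell\ge k$. Let $\boldsymbol\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ be positive definite, and let $\mathbf G\in\mathbb R^{m\times\ell}$ be standard Gaussian. Put $\mathbf Y=\boldsymbol\Lambda^{1/2}\mathbf G$ and $\mathbf W=\mathbf Y\mathbf Y^\top$. Let $\mathbf W$ have eigenvalues $s_1\ge\dots\ge s_m$ and orthonormal eigenvectors $\mathbf u_a$. Define
$$\mathbf P=\sum_{a\le k}\mathbf u_a\mathbf u_a^\top,\quad\mathbf R=\mathbf I-\mathbf P,\quad r_i=\mathbb ER_{ii},\quad t_i=\lambda_ir_i,\quad\Phi(u)=\sum_jr_j\min\{\lambda_j,u\}.$$
Changing the signs of rows of $\mathbf G$ shows that $\mathbb E\mathbf R$ is diagonal. Also $\sum_ir_i=m-k$. Since $s_k>s_{k+1}$ almost surely, the $r_i$ depend continuously on $\boldsymbol\Lambda$.

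The following identity is of Stein–Haff type [15]. Rotational equivariance is used in [16] to derive different, information-theoretic bounds for principal subspaces.

**Lemma 3.** *There are numbers $d_{ij}$ with the following properties.*

*(a) $d_{ij}\ge\mathbb E(P_{ii}R_{jj}+P_{ij}R_{ij})$, with equality if $k=\ell$. In particular, $d_{ii}\ge0$.*

*(b) $\lambda_jd_{ij}=\delta_{ij}\ell t_i-\mathbb E(R_{ij}W_{ij})$. Hence $\sum_j\lambda_jd_{ij}=\ell t_i-\mathbb E(\mathbf R\mathbf W)_{ii}\le\ell t_i$.*

*(c) If $\lambda_i\ne\lambda_j$, then $d_{ij}=\lambda_i(r_j-r_i)/(\lambda_i-\lambda_j)\ge0$.*

*Proof.* Let $\dot P_{ij}=\sum_cY_{ic}\,\partial P_{ij}/\partial Y_{jc}$. This is the derivative of $P_{ij}$ in the direction $\mathbf e_j\mathbf e_i^\top\mathbf Y$. Put $x_{ab}=\mathbf u_a(i)\mathbf u_b(j)$ and $y_{ab}=\mathbf u_a(j)\mathbf u_b(i)$. First-order perturbation of a spectral projector gives
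$$\begin{aligned}\dot P_{ij}&=\sum_{a\le k<b}\frac{(s_ax_{ab}+s_by_{ab})(x_{ab}+y_{ab})}{s_a-s_b}\\&=P_{ii}R_{jj}+P_{ij}R_{ij}+\sum_{a\le k<b}\frac{s_b(x_{ab}+y_{ab})^2}{s_a-s_b}.\end{aligned} \tag{6}$$
Set $d_{ij}=\mathbb E\dot P_{ij}$. The last sum is nonnegative and vanishes if $k=\ell$, which proves (a). Part (b) follows by Gaussian integration by parts in $Y_{jc}$, applied to each term of $\mathbb E(R_{ij}W_{ij})=\sum_c\mathbb E(Y_{jc}Y_{ic}R_{ij})$.

To justify these expectations, consider the set $\{s_k=s_{k+1}\}$. On it, $\mathbf Y$ has a repeated positive singular value or has rank below $k$. It is therefore a semialgebraic set of codimension at least two, and almost every line parallel to a coordinate axis misses it. On such a line, $P_{ij}$ is smooth and bounded. Since it is semialgebraic, its number of intervals of monotonicity is bounded uniformly over the lines. Its total variation is thus uniformly bounded, which gives integrability and permits the integration by parts.

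For $i\ne j$, part (b) gives $\lambda_jd_{ij}=\lambda_id_{ji}$, while (6) gives $d_{ij}-d_{ji}=r_j-r_i$. These imply the formula in (c). To find its sign, write $\lambda_i=e^{z_i}$ and consider
$$f(\mathbf z,\mathbf G)=\log(s_1\cdots s_k)=\max_{\mathbf V^\top\mathbf V=\mathbf I_k}\log\det(\mathbf V^\top\mathbf G^\top\boldsymbol\Lambda\mathbf G\mathbf V).$$
By the Cauchy–Binet formula, $f$ is a maximum of log-sum-exp functions of $\mathbf z$, so it is convex. It is Lipschitz in $\mathbf z$ uniformly in $\mathbf G$, and $\partial f/\partial z_i=P_{ii}$ almost surely. Hence $\mathbb E[f(\mathbf z,\mathbf G)-f(\mathbf 0,\mathbf G)]$ is a symmetric convex function with partial derivatives $1-r_i$. Monotonicity of its gradient, applied to $\mathbf z$ and to the vector with $z_i,z_j$ exchanged, gives $(z_i-z_j)(r_j-r_i)\ge0$. ∎

The next lemma is the main tool. Its right sides involve the numbers $t_j$, which can be much smaller than $\lambda_j$.

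**Lemma 4.** *Let $h,g\ge0$ be integers, and let $S\subseteq\{1,\dots,m\}$ satisfy $m-|S|\le k+h-g$. Write $t(S)=\sum_{i\in S}t_i$. For all $u>0$:*

*(a) if $h+g\ge2$, then $\Phi(u)\le hu+\big(1+\frac{\ell}{h+g-1}\big)t(S)$;*

*(b) for every $i\in S$, $\Phi(u)\le hu+(2\ell+1)t(S)+3r_iu$.*

*Proof.* By continuity and scaling, we may assume that the $\lambda_j$ are distinct and $u=1$. Put
$$f_j=\min\{\lambda_j,1\},\qquad X=\sum_{j\notin S}f_jR_{jj},\qquad x=\sum_{i\in S}P_{ii}.$$
Then $\Phi(1)\le\mathbb EX+t(S)$. Since $\operatorname{tr}\mathbf P=k$, we have $0\le X\le h-g+x$. All $d_{ij}$ are nonnegative, and $R_{ij}=-P_{ij}$ for $i\ne j$. So for $i\in S$, Lemma 3 gives
$$\mathbb E\Big(P_{ii}X-\sum_{j\notin S}f_jP_{ij}^2\Big)\le\sum_{j\notin S}f_jd_{ij}\le\ell t_i. \tag{7}$$
We have $\sum_{j\ne i}P_{ij}^2=P_{ii}R_{ii}$ for every $i$. Therefore $\sum_{i\in S,\,j\notin S}f_jP_{ij}^2\le\min\{x,X\}$, and summing (7) yields
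$$\mathbb E\phi\le\ell\,t(S),\qquad\text{where }\phi=xX-\min\{x,X\}. \tag{8}$$

(a) Put $y=X-h$, so that $x\ge g+y$. By (8), it suffices to show that $\phi\ge(h+g-1)y$. There are three cases.

- If $h=0$, then $\phi\ge(x-1)X\ge(g-1)y$.
- If $h\ge1$ and $y\ge0$, then $\phi\ge x(X-1)\ge(g+y)(h-1+y)\ge(h+g-1)y$.
- Let $h\ge1$ and $y<0$. If $\max\{x,X\}\ge1$, then $\phi\ge0$. Otherwise $\phi\ge x(X-1)\ge X-1\ge y\ge(h+g-1)y$.

(b) Put $p=P_{ii}\le x$ and $w=\min\{x,X\}$. Then $(1-p)X-h\le(1-p)w$. If $w\ge1$, then $\phi\ge w-1$. If $w<1$, then $\phi\ge w(x-1)\ge-(1-p)$. In both cases $(1-p)w\le\phi+2(1-p)$, and hence
$$X-h\le\phi+\big[pX-p(1-p)\big]+3(1-p).$$
By (7), the bracket has expectation at most $\ell t_i$. Taking expectations and using (8) finishes the proof. ∎

The next estimate follows the range-finder arguments of [1, 6]. Related oracle inequalities for principal component analysis appear in [17, 18].

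**Lemma 5.** *If $\lambda_1\ge\dots\ge\lambda_m$ and $K=\ell-k\ge2$, then $\sum_jt_j\le\frac{14\ell}{K-1}\sum_{j>k}\lambda_j$.*

*Proof.* Split $\boldsymbol\Lambda^{1/2}=[\mathbf A_1,\mathbf A_2]$ after $k$ columns, and write $\mathbf Y=\mathbf A_1\mathbf G_1+\mathbf A_2\mathbf G_2$. Put $\tau=\|\mathbf A_2\|_F^2$. Since $\mathbf A_1=(\mathbf Y-\mathbf A_2\mathbf G_2)\mathbf G_1^\dagger$,
$$\|\mathbf R\mathbf A_1\|_F\le\|\mathbf R\mathbf Y\|_F\|\mathbf G_1^\dagger\|_2+\|\mathbf A_2\mathbf G_2\mathbf G_1^\dagger\|_F.$$
The Eckart–Young theorem gives
$$\|\mathbf R\mathbf Y\|_F\le\|\mathbf Y(\mathbf I-\mathbf G_1^\dagger\mathbf G_1)\|_F=\|\mathbf A_2\mathbf G_2(\mathbf I-\mathbf G_1^\dagger\mathbf G_1)\|_F.$$
Given $\mathbf G_1$, the last norm has second moment $K\tau$, and $\|\mathbf A_2\mathbf G_2\mathbf G_1^\dagger\|_F$ has second moment $\tau\|\mathbf G_1^\dagger\|_F^2$. By Lemma 1 and Minkowski's inequality,
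$$\sum_jt_j\le\tau+\mathbb E\|\mathbf R\mathbf A_1\|_F^2\le\tau+\frac{(e\sqrt\ell+\sqrt k)^2}{K-1}\,\tau\le\frac{(e+1)^2\ell}{K-1}\,\tau.$$
Finally, $(e+1)^2<14$. ∎

For $K=\ell-k\ge3$, define
$$\rho=\frac{16\ell}{K-2},\qquad\Gamma=12(\ell+\rho)\le204\,\ell.$$

**Lemma 6.** *If $\lambda_1\ge\dots\ge\lambda_m$ and $K\ge3$, then $\Phi(u)\le hu+\rho\sum_{j>k+h}\lambda_j$ for all $u>0$ and all integers $h\ge0$.*

*Proof.* If $k+h\ge m$, then $\Phi(u)\le(m-k)u\le hu$. So let $k+h<m$.

Suppose that $h\le K-2$. The matrix $\mathbf R$ is the sum of a projector of rank $h$ and the residual projector for target rank $k+h$. The first contributes at most $hu$ to $\Phi(u)$. Applying Lemma 5 to the second proves the inequality with coefficient $14\ell/(K-h-1)$.

If $h\ge2$, Lemma 4(a) with $g=0$ and $S=\{j>k+h\}$ gives the coefficient $1+\ell/(h-1)$.

The first coefficient is at most $\rho$ for $h\le1$, and the second is at most $\rho$ for $h\ge K-1$. For the remaining $h$, their minimum is at most $1+15\ell/(K-2)\le\rho$. ∎

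The last lemma handles sampling. It holds for matrices $\mathbf M$ that depend on the sample.

**Lemma 7.** *Let $\mathbf C$ be sampled from $\mathbf B$ as in Section 3.2. Let $\mathbf M$ be any random symmetric matrix with $0\preceq\mathbf M\preceq\mathbf I$ and $\operatorname{tr}(\mathbf I-\mathbf M)\le k$. Define $b,c\ge0$ by $b^2=\mathbb E\operatorname{tr}(\mathbf M\mathbf B\mathbf B^\top)$ and $c^2=\mathbb E\operatorname{tr}(\mathbf M\mathbf C\mathbf C^\top)$, and put $\Delta=\Delta_{k+1}(\mathbf B)$. Then*
$$b\le\max\{c,\Delta\}+\eta_0,\qquad b\le c+2\eta_0,\qquad c\le b+\eta_0.$$
*Moreover, $\mathbb E\,\Delta_{k+1}(\mathbf C)^2\le\Delta^2$.*

*Proof.* The matrix $\mathbf F=\mathbf C\mathbf C^\top-\mathbf B\mathbf B^\top$ is a sum of $T$ independent centered terms. For every fixed $\mathbf Z$,
$$\mathbb E\|\mathbf Z\mathbf F\|_F^2\le\frac1T\sum_{j:\,\mathbf b_j\ne0}\frac{\|\mathbf Z\mathbf b_j\|_2^2\|\mathbf b_j\|_2^2}{p_j}\le\frac\nu T\|\mathbf Z\mathbf B\|_F^2. \tag{9}$$
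Let $\boldsymbol\Pi$ project onto the $\min\{k,\operatorname{rank}\mathbf B\}$ leading left singular vectors of $\mathbf B$, and let $\boldsymbol\Pi^\perp=\mathbf I-\boldsymbol\Pi$. The last assertion follows from $\mathbb E\|\boldsymbol\Pi^\perp\mathbf C\|_F^2=\Delta^2$. For the others, write
$$\mathbf M=\boldsymbol\Pi^\perp+\boldsymbol\Pi\mathbf M-\boldsymbol\Pi^\perp(\mathbf I-\mathbf M).$$
The first term satisfies $\mathbb E\operatorname{tr}(\mathbf F\boldsymbol\Pi^\perp)=0$.

For the second, let $\mathbf H=(\mathbf B\mathbf B^\top)^{1/2}$ and $\mathbf Z=\boldsymbol\Pi\mathbf H^\dagger$. Then $\mathbf Z$ is symmetric, $\boldsymbol\Pi=\mathbf Z\mathbf H$, and $\|\mathbf Z\mathbf B\|_F^2\le k$. By (9), the Cauchy–Schwarz inequality and $\mathbf M^2\preceq\mathbf M$,
$$\mathbb E|\operatorname{tr}(\mathbf F\boldsymbol\Pi\mathbf M)|\le\mathbb E\big(\|\mathbf F\mathbf Z\|_F\|\mathbf H\mathbf M\|_F\big)\le\eta_0b.$$

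Since $\|\mathbf I-\mathbf M\|_F^2\le k$, the third term contributes at most $\sqrt k\,\mathbb E\|\mathbf F\boldsymbol\Pi^\perp\|_F\le\eta_0\Delta$. Thus $|b^2-c^2|\le\eta_0(b+\Delta)$.

With $z=\max\{c,\Delta\}$, this gives $b^2-z^2\le\eta_0(b+z)$, and the first inequality follows. Ky Fan's maximum principle gives $\Delta\le b$. Hence $|b^2-c^2|\le2\eta_0b$, which implies the other two. ∎

### 5.2 Analyzing Algorithm T

**Theorem 1.** *Let $K\ge3$. Let $\mathbf Q$ be returned by the basic or sampled step applied to $\mathbf B$, and put $\mathbf D=\mathbf I-\mathbf Q\mathbf Q^\top$. Then*
$$\big(\mathbb E\|\mathbf D\mathbf B\|_F^2\big)^{1/2}\le\rho^{\theta/2}\Delta_{k+1}(\mathbf B)+\eta_0.$$

*Proof.* Condition on $\mathbf C$, with compact SVD $\mathbf U\boldsymbol\Sigma\mathbf V^\top$ and rank $m$. If $m\le k$, then $\mathbf D\mathbf C=0$ almost surely. Otherwise the sketch equals $\mathbf U\boldsymbol\Sigma^{2q}(\mathbf U^\top\mathbf G)$. This is the Gaussian model with $\lambda_j=\sigma_j(\mathbf C)^{4q}$, and
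$$\mathbb E(\mathbf D\mid\mathbf C)=\mathbf I-\mathbf U\operatorname{diag}(1-r_j)\mathbf U^\top,\qquad\mathbb E(\|\mathbf D\mathbf C\|_F^2\mid\mathbf C)=\sum_jr_j\lambda_j^\theta. \tag{10}$$
By Lemmas 6 and 2, the last sum is at most $\rho^\theta\Delta_{k+1}(\mathbf C)^2$. This proves the claim for the basic step. For the sampled step, the last assertion of Lemma 7 gives $\mathbb E\|\mathbf D\mathbf C\|_F^2\le\rho^\theta\Delta_{k+1}(\mathbf B)^2$. Now apply its first inequality with $\mathbf M=\mathbf D$. ∎

**Theorem 2.** *For $K\ge3$ and $q\ge1$, Algorithms T and ST, with or without sampling, satisfy (1).*

*Proof.* Apply Theorem 1 in mode $n$, conditionally on the earlier steps. Use the inequality in (3) for Algorithm T, and the equality in (3) together with (4) for Algorithm ST. Minkowski's inequality, taken over both the mode index and the randomness, gives (1). ∎

*Remark 1.* By Markov's inequality, the error is at most $\delta^{-1/2}$ times the right side of (1) with probability at least $1-\delta$. The coefficient $\rho^\theta$ is at most $1+\varepsilon$ once $q\ge\log\rho/(2\log(1+\varepsilon))$.

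*Remark 2.* The gap-dependent form of [1, Theorem 6] also improves. In (10), use $\lambda_j^\theta\le\lambda_k^{\theta-1}\lambda_j$ for $j\le k$ and apply Lemma 5. For the basic step with $\operatorname{rank}\mathbf B>k$, this gives
$$\mathbb E\|\mathbf D\mathbf B\|_F^2\le\Delta_{k+1}(\mathbf B)^2+\frac{14(k+K)}{K-1}\,\sigma_k(\mathbf B)^{2-4q}\sum_{j>k}\sigma_j(\mathbf B)^{4q}.$$

### 5.3 Analyzing Algorithm ST

**Theorem 3.** *In the Gaussian model with $K=\ell-k\ge3$, let $t_{[1]}\ge\dots\ge t_{[m]}$ be the $t_j$ in decreasing order. Then*
$$\sum_jr_j\lambda_j^\theta\le\Gamma^\theta\sum_{i>k}t_{[i]}^\theta.$$

*Proof.* For an integer $0\le h<m-k$, let $S_h$ index the $m-k-h$ smallest $t_j$, and put $\tau_h=t(S_h)$. Let $\xi$ be the nonincreasing step function on $(0,m-k)$ that takes the value $\lambda_j$ on an interval of length $r_j$. With $u'=\min\{u,\xi(h+)\}\le u$, we have
$$\int_h^{m-k}\min\{\xi,u\}=\Phi(u')-hu'. \tag{11}$$
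Put $w_{h+1}=\big(\int_h^{h+1}\xi^{1/2}\big)^2$. For $h\ge2$, apply (11) and Lemma 4(a) with $g=0$, and let $u\to\infty$. This gives
$$\sum_{i>h}w_i\le\int_h^{m-k}\xi\le(\ell+1)\tau_h.$$

For $h\le1$, put $r=\min_{j\in S_h}r_j$ and $\omega=\sum_{j\in S_h}\lambda_j$. Then $r\omega\le\tau_h$, and $\omega$ is at least the sum of the $m-k-h$ smallest $\lambda_j$. By (11) and Lemmas 4(b) and 6,
$$\begin{aligned}\int_h^{h+1}\min\{\xi,u\}&\le\min\{u,\ (2\ell+1)\tau_h+3ru,\ \rho\omega\}\\&\le\min\{(2\ell+1)\tau_h,\,u\}+\min\{\rho\omega,\,3ru\}.\end{aligned}$$
Integrating as in (5) with $\alpha=1/2$ gives
$$\sqrt{w_{h+1}}\le\sqrt{(2\ell+1)\tau_h}+\sqrt{3\rho r\omega}.$$
Hence $w_{h+1}\le(4\ell+2+6\rho)\tau_h$. Since $\tau_h$ is nonincreasing in $h$, we obtain for every $h$
$$\sum_{i>h}w_i\le(9\ell+5+12\rho)\tau_h\le\Gamma\tau_h.$$
Lemma 2, with unit weights and $z_i=\Gamma t_{[k+i]}$, now gives $\sum_iw_i^\theta\le\Gamma^\theta\sum_{i>k}t_{[i]}^\theta$. Finally, $2\theta\le1$, so Jensen's inequality on each unit interval gives $\sum_jr_j\lambda_j^\theta=\int\xi^\theta\le\sum_iw_i^\theta$. ∎

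**Corollary 1.** *In the setting of Theorem 1, let $\mathbf B=\mathbf L+\mathbf E$ be any fixed decomposition with $\operatorname{rank}\mathbf L\le k$. Then*
$$\big(\mathbb E\|\mathbf D\mathbf B\|_F^2\big)^{1/2}\le\Gamma^{\theta/2}\Big(\|\mathbf E\|_F^{1-\theta}\big(\mathbb E\|\mathbf D\mathbf E\|_F^2\big)^{\theta/2}+4\eta_0\Big).$$

*Proof.* Put $\overline{\mathbf D}=\mathbb E(\mathbf D\mid\mathbf C)$ and $\mathbf H=\overline{\mathbf D}^{\,\theta/2}$. If $\operatorname{rank}\mathbf C>k$, then (10) shows that the squared singular values of $\mathbf H\mathbf C$ are the $t_j^\theta$, apart from zeros. Otherwise $\mathbf D\mathbf C=0$. So Theorem 3 gives
$$\mathbb E\|\mathbf D\mathbf C\|_F^2\le\Gamma^\theta\,\mathbb E\,\Delta_{k+1}(\mathbf H\mathbf C)^2. \tag{12}$$
The Eckart–Young theorem and Jensen's inequality give
$$\mathbb E\,\Delta_{k+1}(\mathbf H\mathbf B)^2\le\mathbb E\operatorname{tr}\big(\overline{\mathbf D}^{\,\theta}\mathbf E\mathbf E^\top\big)\le\|\mathbf E\|_F^{2-2\theta}\big(\mathbb E\|\mathbf D\mathbf E\|_F^2\big)^\theta. \tag{13}$$
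This proves the claim when $\mathbf C=\mathbf B$.

In the sampled case, let $\boldsymbol\Pi'$ project onto $k$ leading left singular vectors of $\mathbf H\mathbf B$, and put $\mathbf M=\mathbf H(\mathbf I-\boldsymbol\Pi')\mathbf H$. Since $\overline{\mathbf D}\preceq\mathbf H^2\preceq\mathbf I$, we have $0\preceq\mathbf M\preceq\mathbf I$ and $\operatorname{tr}(\mathbf I-\mathbf M)\le2k$. Moreover,
$$\operatorname{tr}(\mathbf M\mathbf B\mathbf B^\top)=\Delta_{k+1}(\mathbf H\mathbf B)^2,\qquad\operatorname{tr}(\mathbf M\mathbf C\mathbf C^\top)\ge\Delta_{k+1}(\mathbf H\mathbf C)^2.$$
The third inequality of Lemma 7, with $2k$ in place of $k$, yields
$$\big(\mathbb E\,\Delta_{k+1}(\mathbf H\mathbf C)^2\big)^{1/2}\le\big(\mathbb E\,\Delta_{k+1}(\mathbf H\mathbf B)^2\big)^{1/2}+\sqrt2\,\eta_0.$$
Its second inequality gives $(\mathbb E\|\mathbf D\mathbf B\|_F^2)^{1/2}\le(\mathbb E\|\mathbf D\mathbf C\|_F^2)^{1/2}+2\eta_0$. Combine these with (12) and (13). ∎

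**Theorem 4.** *Let $K\ge3$, $q\ge1$ and $\mu=\max_n\mu_n$. Algorithm ST, with or without sampling, satisfies*
$$\big(\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\big)^{1/2}\le\big(204(\mu+K)\big)^{\theta/2}\big(N^{(1-\theta)/2}\,\mathrm{opt}+4\eta\big).$$

*Proof.* Write $\mathcal A=\mathcal L+\mathcal E$, where $\operatorname{rank}\mathbf L_{(n)}\le\mu_n$ for all $n$ and $\|\mathcal E\|_F=\mathrm{opt}$. Define $\mathcal L_n$ and $\mathcal E_n$ as in Section 2, using the factors computed for $\mathcal A$. Then $\mathcal A_n=\mathcal L_n+\mathcal E_n$, the mode-$n$ rank of $\mathcal L_n$ is at most $\mu_n$, and $\|\mathcal E_n\|_F\le\mathrm{opt}$. The numbers
$$\delta_n=\mathbb E\|\mathcal E_n\times_n\mathbf D_n\|_F^2=\mathbb E\|\mathcal E_n\|_F^2-\mathbb E\|\mathcal E_{n+1}\|_F^2$$
telescope, so
$$\sum_n\delta_n\le\mathrm{opt}^2,\qquad\sum_n\delta_n^\theta\le N^{1-\theta}\,\mathrm{opt}^{2\theta}. \tag{14}$$
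Apply Corollary 1 in mode $n$, conditionally on the earlier steps. By (3) and the inequalities of Jensen and Minkowski, the root mean square error is at most
$$\big(204(\mu+K)\big)^{\theta/2}\Big(\mathrm{opt}^{1-\theta}\Big(\sum_n\delta_n^\theta\Big)^{1/2}+4\eta\Big).$$
Now use (14). ∎

### 5.4 Related forms of Algorithm ST

One may instead project $\mathbf B$ onto the range of the sketch, and let $\mathbf Q$ consist of the $k$ leading left singular vectors of the result. With the sketch $(\mathbf B\mathbf B^\top)^q\mathbf G$ this gives [1, Algorithm 7]. With the sketch $\mathbf B\mathbf G$ it gives [5, Algorithm 3.2].

**Theorem 5.** *Let $K\ge2$ and $\mu=\max_n\mu_n$. For these two algorithms, $\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2$ is at most, respectively,*
$$\Big(N+N^{1-\theta}\Big(1+\frac{\mu+K}{K-1}\Big)^\theta\Big)\mathrm{opt}^2\qquad\text{and}\qquad\Big(N+\frac{\mu}{K-1}\Big)\mathrm{opt}^2.$$

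*Proof.* Consider one step, with $\mathbf B=\mathbf L+\mathbf E$, $\operatorname{rank}\mathbf L\le k$ and $\ell=k+K$. If $\operatorname{rank}\mathbf B\le\ell$, the step is an exact truncated SVD, and its squared error is at most $\|\mathbf E\|_F^2$. Otherwise let $\mathbf D'\preceq\mathbf D$ project onto the orthogonal complement of the range of the sketch. Then
$$\|\mathbf D\mathbf B\|_F^2=\|\mathbf D'\mathbf B\|_F^2+\Delta_{k+1}\big((\mathbf I-\mathbf D')\mathbf B\big)^2\le\|\mathbf D'\mathbf B\|_F^2+\|\mathbf E\|_F^2-\|\mathbf D'\mathbf E\|_F^2. \tag{15}$$
The projector $\mathbf D'$ is described by the Gaussian model with target rank $\ell$.

For the first sketch, Lemma 4(a) with target rank $\ell$ and $g=K$ gives
$$\Phi(u)\le hu+\Big(1+\frac\ell{K-1}\Big)\sum_{i>k+h}t_{[i]}\qquad(h\ge0).$$
By Lemma 2, the argument of (13), and (15),
$$\mathbb E\|\mathbf D\mathbf B\|_F^2\le\|\mathbf E\|_F^2+\Big(1+\frac\ell{K-1}\Big)^\theta\|\mathbf E\|_F^{2-2\theta}\big(\mathbb E\|\mathbf D\mathbf E\|_F^2\big)^\theta.$$

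For the second sketch, $\lambda_j=\sigma_j(\mathbf B)^2$. Put $t=\sum_jt_j=\mathbb E\|\mathbf D'\mathbf B\|_F^2$. Since $\mathbf R\mathbf W=0$, Lemma 3(b) and the equality case of Lemma 3(a) give $\ell t_i\le t+t_i$. Therefore
$$\mathbb E\|\mathbf D'\mathbf E\|_F^2\ge\Delta_{k+1}\big((\mathbb E\mathbf D')^{1/2}\mathbf B\big)^2=\sum_{i>k}t_{[i]}\ge\Big(1-\frac k{\ell-1}\Big)t.$$
With (15), this gives $\mathbb E\|\mathbf D\mathbf B\|_F^2\le\|\mathbf E\|_F^2+\frac k{K-1}\mathbb E\|\mathbf D\mathbf E\|_F^2$.

In both cases, sum over the modes using (3) and (14). ∎

## 6 Worst-case examples

The examples combine a sparse construction in the style of [4] with the device of sending some singular values to infinity, as in [12].

### 6.1 A matrix with one discarded direction

**Lemma 8.** *There is an absolute constant $C_0$ with the following property. In the Gaussian model with $m=k+1$, $K=\ell-k\ge3$ and $\boldsymbol\Lambda=\operatorname{diag}(1,\dots,1,\lambda)$, we have $r_m\le C_0/(\ell\lambda)$ whenever $\ell\lambda\ge16K$.*

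*Proof.* Write $\mathbf R=\mathbf v\mathbf v^\top$ and $r=r_m$. By symmetry, $r_j=(1-r)/k$ for $j\le k$. For $\lambda\ne1$, Lemma 3 gives
$$0\le\sum_{j\le k}d_{mj}=\frac{\lambda(1-(k+1)r)}{\lambda-1}=\mathbb E\big[v_m^2(W_{mm}-s_m)\big]\le\ell\lambda r. \tag{16}$$

If $\lambda<1$, then (16) gives $r(\ell\lambda-K+1)\le1$, so $r\le2/(\ell\lambda)$.

If $1\le\lambda\le8$, then $\ell\ge2K$. By (16), or by symmetry when $\lambda=1$, we have $r\le1/(k+1)\le16/(\ell\lambda)$.

Let $\lambda>8$, and let $\mathbf g_j$ be the rows of $\mathbf G$. The event $\mathfrak X=\{\|\mathbf g_m\|_2^2\ge\ell/2,\ \|\mathbf g_1\|_2^2\le2\ell\}$ fails with probability at most $2e^{-c\ell}$, for an absolute $c>0$. On $\mathfrak X$ we have $W_{mm}-s_m\ge W_{mm}-W_{11}\ge\ell\lambda/4$. The expectation in (16) is at most $2$ and its integrand is nonnegative, so $\mathbb E(v_m^2\mathbf 1_{\mathfrak X})\le8/(\ell\lambda)$. In addition,
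$$v_m^2\le s_m(\mathbf W^{-1})_{mm}\le\frac{\|\mathbf g_1\|_2^2}{\lambda\chi},$$
where $\chi$ is the squared distance from $\mathbf g_m$ to the span of the other rows. It is a $\chi^2_K$ variable independent of $\mathbf g_1$. Since $K\ge3$, the $L^{5/4}$ norm of $\|\mathbf g_1\|_2^2/\chi$ is $O(\ell)$. Hölder's inequality gives $\mathbb E(v_m^2\mathbf 1_{\mathfrak X^c})=O(\ell e^{-c\ell/5}/\lambda)=O(1/(\ell\lambda))$. ∎

### 6.2 A sparse tensor

**Theorem 6.** *There is an absolute constant $c>0$ such that, for all $N,\mu,K\ge3$ and $q\ge1$,*
$$\frac N2\Big(c\,\frac{\mu+K}K\Big)^\theta\le\kappa_{\rm T}\le N\Big(48\,\frac{\mu+K}K\Big)^\theta,$$
$$\frac N4\Big(c\,\frac{\mu+K}{K+N}\Big)^\theta\le\kappa_{\rm ST}\le N\Big(252\,\frac{\mu+K}{K+N}\Big)^\theta.$$

*Proof.* The upper bounds follow from Theorems 2 and 4, from (4), and from $\min\{48/K,204/N\}\le252/(K+N)$.

*The tensor.* Let $k=\lfloor\mu/2\rfloor$ and $d=\mu-k\ge2$. Denote the standard basis of $\mathbb R^{\mu+1}$ by $\mathbf a_1,\dots,\mathbf a_d,\mathbf f_1,\dots,\mathbf f_k,\mathbf z$. Subscripts of $\mathbf a$ are read modulo $d$, and modes modulo $N$. Let $\mathcal F_{n,i}$ be the outer product with $\mathbf f_i$ in mode $n$, $\mathbf a_{i+1}$ in mode $n+1$, and $\mathbf a_i$ in all other modes. Put
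$$\mathcal A=M\sum_{i=1}^d\mathbf a_i\circ\dots\circ\mathbf a_i+\sum_{n=1}^N\sum_{i=1}^k\mathcal F_{n,i}+\sqrt\gamma\;\mathbf z\circ\dots\circ\mathbf z. \tag{17}$$
Any two nonzero entries differ in at least two indices, so every fiber has at most one nonzero entry. Deleting the last term leaves multilinear rank $(\mu,\dots,\mu)$. Thus $0<\mathrm{opt}^2\le\gamma$ when $M,\gamma>0$. Padding with zeros gives arbitrarily large mode sizes without changing the error distribution.

*The limit $M\to\infty$.* Fix the Gaussian matrices $\mathbf G_n$ and write $\mathbf D_n=\mathbf v_n\mathbf v_n^\top$. We show by induction that, almost surely, $\mathbf v_n$ converges up to sign to a unit vector in $\operatorname{span}\{\mathbf f_1,\dots,\mathbf f_k,\mathbf z\}$ whose squared $\mathbf z$-coordinate $\zeta_n$ is less than $1$.

Assume this for the modes before $n$. The limits of their projectors $\mathbf Q_j\mathbf Q_j^\top$ fix every $\mathbf a_i$, and map $\mathbf z$ to a vector of squared norm $1-\zeta_j$ orthogonal to all $\mathbf a_i$. With $\mathbf Z=\operatorname{diag}(M^{-1}\mathbf I_d,\mathbf I_{k+1})$, it follows that
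$$\mathbf Z\,(\mathcal A_n)_{(n)}(\mathcal A_n)_{(n)}^\top\,\mathbf Z\longrightarrow\operatorname{diag}(\mathbf I_d,\mathbf I_k,\gamma_n),\qquad\gamma_n=\gamma\prod_{j<n}(1-\zeta_j)>0. \tag{18}$$
The same limit holds for $\mathbf A_{(n)}$, with $\gamma$ in place of $\gamma_n$.

Let $\boldsymbol\Sigma$ be the Gram matrix used in step $n$. Put $\gamma'=\gamma$ for Algorithm T and $\gamma'=\gamma_n$ for Algorithm ST. Then $\boldsymbol\Sigma^{-1}\to\operatorname{diag}(0,\mathbf I_k,1/\gamma')$, and $\mathbf v_n$ is the leading eigenvector of $\boldsymbol\Sigma^{-q}(\mathbf G_n\mathbf G_n^\top)^{-1}\boldsymbol\Sigma^{-q}$. By the Schur complement formula, the trailing block of order $k+1$ of $(\mathbf G_n\mathbf G_n^\top)^{-1}$ is the inverse of a standard Wishart matrix with $k+K$ degrees of freedom. The leading eigenvalue of the limit is almost surely simple, so $\mathbf v_n$ converges up to sign. Given the earlier steps, its limit has the law of $\mathbf v$ in the model of Lemma 8, with $\ell=k+K$ and $\lambda=(\gamma')^{2q}$. This completes the induction.

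For both algorithms, (18) gives $\liminf\|\mathcal A_n\times_n\mathbf D_n\|_F^2\ge1-\zeta_n$. By (3) and Fatou's lemma,
$$\liminf_{M\to\infty}\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\ge\mathbb E\sum_{n=1}^N(1-\zeta_n). \tag{19}$$

*Algorithm T.* Take $\lambda_0=(16K+2C_0)/(k+K)$ and $\gamma=\lambda_0^\theta$. Lemma 8 gives $\mathbb E\zeta_n\le1/2$. Hence $\kappa_{\rm T}\ge N/(2\lambda_0^\theta)$.

*Algorithm ST.* Take $\lambda_0=(16K+8C_0N)/(k+K)$ and $\gamma=2\lambda_0^\theta$. As long as $\sum_{j<n}\zeta_j\le1/2$, we have $\gamma_n\ge\lambda_0^\theta$, so the conditional mean of $\zeta_n$ is at most $1/(8N)$. The sum of the $\zeta_n$, stopped when it first exceeds $1/2$, therefore has mean at most $1/8$. Thus $\sum_n\zeta_n\le1/2$ with probability at least $3/4$. The right side of (19) is then at least $\frac34(N-\frac12)\ge N/2$, and $\kappa_{\rm ST}\ge N/(4\lambda_0^\theta)$.

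Since $k+K\ge(\mu+K)/3$, both lower bounds follow. ∎

### 6.3 A tensor of exact multilinear rank

**Theorem 7.** *Fix $N,\mu,K\ge3$ and $q\ge1$. For every sufficiently large $T$, there is a tensor with $\mathrm{opt}=0$ on which Algorithm T, with $T$ fibers per mode sampled by squared length, satisfies*
$$\mathbb E\|\mathcal A-\widehat{\mathcal A}\|_F^2\ge\frac{\eta^2}{25}=\frac{N\mu}{25\,T}\|\mathcal A\|_F^2.$$

*Proof.* Take (17) with $\gamma=0$ and mode sizes $3\mu$. In mode $n$, replace the $\mathbf f_i$ by a uniformly random orthonormal family $\mathbf f_{n,1},\dots,\mathbf f_{n,k}$ orthogonal to all $\mathbf a_i$, independently for each $n$. Choose $M$ so that $\|\mathcal A\|_F^2=2T$. Then $\eta^2=2N\mu\le6Nk$.

The mode-$n$ fibers are the $k$ vectors $\mathbf f_{n,i}$ and multiples of the $\mathbf a_i$. They span a space of dimension $\mu$, so almost surely the range of $\mathbf Q_n$ contains all sampled fibers. With probability tending to $1$ as $T\to\infty$, every direction $\mathbf a_i$ is sampled in every mode. In that event the squared error equals $\sum_{n,i}\|\mathbf D_n\mathbf f_{n,i}\|_2^2$, a sum that never exceeds $Nk$.

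Each $\mathbf f_{n,i}$ is missed with probability $(1-1/(2T))^T\ge1/2$. Given the mode-$n$ sample and $\mathbf G_n$, a missed vector is uniform on the unit sphere of a subspace of dimension at least $2\mu$. Since $\mathbf Q_n$ has $\mu$ columns, the conditional mean of $\|\mathbf D_n\mathbf f_{n,i}\|_2^2$ is at least $1/2$.

The expected squared error, averaged over the random families, is therefore at least $Nk/4-o(1)\ge\eta^2/24-o(1)$. Some fixed choice of the families attains at least this average. ∎

## 7 Conclusions

The four algorithms of Che, Wei and Yan satisfy the dimension-free and gap-free bound (1) for every power parameter. Without sampling, their worst-case ratios are given by (2). In the sequential algorithm, the order of the tensor enters the denominator in the same way as the oversampling.

The absolute constants have not been optimized. Sharpness of the sampling term was proved only for Algorithm T with squared-length probabilities, and one question about the sampled sequential algorithm remains open.

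**Problem 2.** Does Theorem 4 hold with an absolute constant as the coefficient of $\eta$, as Theorem 2 does?

## References

[1] M. Che, Y. Wei, H. Yan, Efficient algorithms for Tucker decomposition via approximate matrix multiplication, arXiv:2303.11612.

[2] L. De Lathauwer, B. De Moor, J. Vandewalle, A multilinear singular value decomposition, SIAM J. Matrix Anal. Appl. 21 (2000).

[3] N. Vannieuwenhoven, R. Vandebril, K. Meerbergen, A new truncation strategy for the higher-order singular value decomposition, SIAM J. Sci. Comput. 34 (2012).

[4] M. Fahrbach, M. Ghadiri, A tight lower bound for the approximation guarantee of higher-order singular value decomposition, arXiv:2508.06693.

[5] R. Minster, A. K. Saibaba, M. E. Kilmer, Randomized algorithms for low-rank tensor decompositions in the Tucker format, SIAM J. Math. Data Sci. 2 (2020).

[6] N. Halko, P.-G. Martinsson, J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011).

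[7] M. Che, Y. Wei, C. Wu, H. Yan, Fixed-rank approximations in Tucker format with adaptive shifts based on fast randomized algorithms, arXiv:2506.04840.

[8] M. Iannacito, S. Portaro, D. Palitta, C. Arlandini, D. Brandoni, A practical mode-parallel implementation of the (H-)Tucker decomposition via randomization, arXiv:2603.21379.

[9] C. Musco, C. Musco, Randomized block Krylov methods for stronger and faster approximate singular value decomposition, NeurIPS (2015).

[10] S. Chenakkod, M. Dereziński, Accelerating power method with fast sketching for stronger low-rank approximation, arXiv:2605.09755.

[11] C. Chang, Y. Yang, Improving sketching algorithms for low-rank matrix approximation via sketch-power iterations, arXiv:2603.26298.

[12] E. N. Epperly, R. J. Webber, Sharp analysis of sketched least squares and randomized low-rank approximation, arXiv:2605.19096.

[13] P. Drineas, R. Kannan, M. W. Mahoney, Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix, SIAM J. Comput. 36 (2006).

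[14] M. B. Cohen, C. Musco, C. Musco, Input sparsity time low-rank approximation via ridge leverage score sampling, SODA (2017).

[15] L. R. Haff, An identity for the Wishart distribution with applications, J. Multivariate Anal. 9 (1979).

[16] M. Wahl, Van Trees inequality, group equivariance, and estimation of principal subspaces, arXiv:2107.08723.

[17] M. Reiß, M. Wahl, Non-asymptotic upper bounds for the reconstruction error of PCA, Ann. Statist. 48 (2020).

[18] C. Milbradt, M. Wahl, High-probability bounds for the reconstruction error of PCA, arXiv:1909.10787.
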